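# Stabilizability of multi-agent systems under harmonic control on undirected graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harmonic control stabilizes a network through constant interconnection gains alone, with no agent feeding back its own state. The problem is solved for two subsystems and has been posed as open for larger networks. This note treats controllable linear agents on an arbitrary connected undirected graph. In the generic case, where no eigenvalue is repeated in the network, stabilization is possible if and only if the traces of the agents have a negative sum. More generally, we find the fixed modes in closed form and prove that all other eigenvalues can be given nearly equal real parts, which yields the optimal decay rate. This requires that no odd cycle consists of agents with a common state matrix $aI$. It also requires one of three conditions: any two state matrices are similar or have disjoint spectra, all agents are fully actuated, or the graph satisfies a Hall condition. The stabilizing gains admit an event-triggered implementation without Zeno behavior.

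## 1 Introduction

Most distributed stabilization schemes let an agent use its own state, either directly or through differences $x_i-x_j$. Under *harmonic control*, the input of an agent is a constant linear function of its neighbors' states only. The diagonal blocks of the closed-loop matrix are then fixed, and any stabilization must come from the interconnection.

Duan, Huang and their coauthors settled the case of two subsystems [2], [3]. For two controllable single-input systems, the condition is that the two traces have a negative sum. Zhu [4] treated directed cycles, and Liu, Ji and Hou [5] studied further heterogeneous networks. In their work on event-triggered stabilizability, Sun, Ji, Liu and Lin [1] point out that the general problem with more than two subsystems is open. Their own protocol drives the followers into the convex hull of the leaders, and is shown to reach the origin when the agents are already stable.

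Neighboring theories do not answer the question. Fixed modes [6] decide stabilizability by dynamic controllers, whereas static output feedback stabilization is NP-hard in general [7], [8]. Sparse stable matrices [9] have been characterized for symmetric patterns [10] and for time-varying entries [11], while the directed time-invariant case is open [12]. In that theory each diagonal entry is zero or free, so prescribed unstable agents do not occur. Crauel, Damm and Ilchmann [13] proved that a large skew-symmetric term can stabilize any matrix of negative trace. That term, however, respects neither a graph nor the input matrices.

This note considers controllable agents on connected undirected graphs, and its contributions are the following.

1. An explicit polynomial $\phi$, determined by the graph, the input ranks and the Jordan structures, divides every closed-loop characteristic polynomial (Theorem 1).
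2. Under Assumptions 2 and 3 below, which are the conditions listed in the abstract, $\phi$ and the trace are the only obstructions. This gives a necessary and sufficient condition and the optimal decay rate (Theorem 3).
3. The problem is thereby solved on every connected undirected graph for generic agents of any orders, and for identical agents (Corollaries 1 and 2).
4. The gains can be implemented by event-triggered broadcasts (Theorem 4).

We borrow from [13] the idea of averaging real parts by fast rotation. We also use the principle of the tuned vibration absorber [14], that two oscillators in resonance share their damping. The main technical step, Theorem 2, shows that resonances can carry prescribed amounts of damping across a tree.

Section 2 gives the preliminaries and the model, Section 3 the results and proofs, Section 4 three examples, and Section 5 the conclusion.

## 2 Preliminaries and problem description

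### 2.1 Graph theory

Graphs are finite, undirected and without loops. For a vertex set $S$, $\mathcal N(S)$ is the set of vertices adjacent to some vertex of $S$. The set $S$ is *independent* if it contains no edge. The size of a maximum matching of $\Gamma$ is $\nu(\Gamma)$.

A graph $Q$ is *factor-critical* if $Q-x$ has a perfect matching for every vertex $x$. Any two distinct vertices $x,y$ of such a graph are joined by a path of even length whose complement has a perfect matching. The path is found in the symmetric difference of perfect matchings of $Q-x$ and $Q-y$.

### 2.2 Basic definitions and lemmas

**Lemma 1** (Gallai–Edmonds [15, Theorem 3.2.1]). Let $\mathcal D$ be the set of vertices of $\Gamma$ missed by some maximum matching. Let $\mathcal H=\mathcal N(\mathcal D)\setminus\mathcal D$, and let $\mathcal R$ contain the other vertices. Then the components $Q$ of $\mathcal D$ are factor-critical, and $\mathcal R$ has a perfect matching. Each $h\in\mathcal H$ has a neighbor $f(h)\in\mathcal D$ such that these neighbors lie in distinct components. Moreover,
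$$\nu(\Gamma)=|\mathcal H|+\tfrac12|\mathcal R|+\sum\nolimits_Q\tfrac12(|Q|-1).$$

We write $\mathcal L$ for the set of vertices forming one-vertex components of $\mathcal D$. It is independent, and $\mathcal N(\mathcal L)\subseteq\mathcal H$. A subset of $\mathcal L$ is *matchable* if its vertices can be assigned distinct neighbors. The next lemma combines the defect form of Hall's theorem with the greedy algorithm for transversal matroids.

**Lemma 2** [15]. A largest matchable subset of $W\subseteq\mathcal L$ has $|W|-\max_{S\subseteq W}(|S|-|\mathcal N(S)|)$ elements. For any ordering of $\mathcal L$, some matchable set meets every initial segment in a largest matchable subset of that segment. This set has maximum weight for all nonnegative weights that are nonincreasing along the ordering.

**Lemma 3** [16, Section II.2.3]. Let $\lambda$ be a semisimple eigenvalue of $M$ with spectral projector $\Pi$, and let $R$ be the restriction of $\Pi\Delta$ to $\operatorname{im}\Pi$. The eigenvalues of $M+\varepsilon\Delta$ near $\lambda$ are $\lambda+\varepsilon\rho+o(\varepsilon)$, where $\rho$ runs over the eigenvalues of $R$. If the latter are simple, the corresponding projectors converge to those of $R$, extended by zero on $\ker\Pi$.

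**Definition 1.** A *block* is a pair $(F,G)$ in which $G$ has full column rank and its first column is a cyclic vector of $F$. The columns of $G$ are its *channels*, and the first one is *principal*.

**Lemma 4.** Let $(A,B)$ be controllable, with $B$ of full column rank. Under suitable changes of state and input coordinates, $(A,B)$ converges to a direct sum of blocks whose characteristic polynomials are the nonconstant invariant factors of $A$. If $B$ is square, the real elementary divisors may be used instead.

*Proof.* Some $b_1\in\operatorname{im}B$ has the minimal polynomial of $A$ as its annihilator. Otherwise $\operatorname{im}B$ would lie in a finite union of proper invariant subspaces, hence in one of them.

The cyclic subspace $V_1$ of $b_1$ has an invariant complement, so the quotient carries the remaining invariant factors. Repeating the argument in the quotient gives invariant subspaces $V_1\subset V_2\subset\cdots$ and vectors $b_l\in\operatorname{im}B$ generating $V_l/V_{l-1}$.

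Choose a state basis adapted to the $V_l$. Choose a basis of $\operatorname{im}B$ adapted to the $V_l\cap\operatorname{im}B$, with $b_l$ first in group $l$. Both matrices become block upper triangular, and the diagonal pairs are blocks. Multiplying group $l$ of both bases by $\varepsilon^l$ multiplies the $(k,l)$ submatrices by $\varepsilon^{l-k}$. Let $\varepsilon\to0$.

If $B$ is square, use the primary rational canonical form and change the inputs so that $B=I$. ∎

### 2.3 Problem description

Consider $N\ge2$ agents on a graph $\mathcal G$,
$$\dot x_i=A_ix_i+B_iu_i,\qquad x_i\in\mathbb R^{n_i},\quad u_i\in\mathbb R^{m_i},\tag{1}$$
where $B_i$ has full column rank. Agent $i$ is *fully actuated* if $m_i=n_i$. The protocol is
$$u_i=\sum\nolimits_{j\in\mathcal N(i)}K_{ij}x_j,\tag{2}$$
with arbitrary real matrices $K_{ij}$. No relation between $K_{ij}$ and $K_{ji}$ is imposed.

Let $n=\sum n_i$, $A=\operatorname{diag}(A_i)$, $B=\operatorname{diag}(B_i)$ and $\chi_K(s)=\det(sI-A-BK)$. Write $\alpha(\cdot)$ for the largest real part of a root, with $\alpha(1)=-\infty$.

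**Definition 2.** Let $\alpha^*=\inf_K\alpha(\chi_K)$, the infimum being over all protocols (2). The network is *harmonically stabilizable* if $\alpha^*<0$.

Let $g_i(\lambda,e)$ be the number of Jordan blocks of $A_i$ with eigenvalue $\lambda$ and size at least $e$. Define
$$\kappa(\lambda)=\sum_{e\ge1}\ \max_S\Big\{\sum_{i\in S}g_i(\lambda,e)-\sum_{j\in\mathcal N(S)}m_j\Big\},\tag{3}$$
where $S$ ranges over the independent sets of $\mathcal G$, including the empty set. Thus $\kappa$ counts the copies of a mode in excess of the neighboring inputs. Finally, put
$$\phi(s)=\prod_\lambda(s-\lambda)^{\kappa(\lambda)},\qquad \tau=\sum_i\operatorname{tr}A_i-\sum_\lambda\kappa(\lambda)\lambda .$$

## 3 The main results

**Assumption 1.** $\mathcal G$ is connected and every pair $(A_i,B_i)$ is controllable.

**Assumption 2.** At least one of the following holds.

- (a) Any two of the matrices $A_i$ are similar or have no common eigenvalue.
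- (b) All agents are fully actuated.
- (c) $\sum_{i\in S}m_i\le\sum_{j\in\mathcal N(S)}m_j$ for every independent set $S$.

**Assumption 3.** There is no odd cycle of $\mathcal G$ on which all agents have $A_i=aI$ with one and the same $a$.

### 3.1 Fixed modes

Apply Lemma 4 to every agent, using elementary divisors when working under Assumption 2(b). Call the limit the *split network*. Coordinate changes inside agents preserve the form (2). Hence every closed-loop polynomial of the split network is a limit of closed-loop polynomials of (1).

Let $\Gamma$ be the graph of channels, in which two channels are adjacent when their agents are. We use the notation of Lemma 1 for $\Gamma$. Channels of one agent have the same neighbors. Therefore each of $\mathcal H$, $\mathcal R$, $\mathcal L$, and each component $Q$ with $|Q|>1$, contains all or none of the channels of an agent.

For a principal channel $p$, let $a_p(s)$ be the characteristic polynomial of its block. For other channels put $a_p=1$. Let $d_\lambda(p)$ be the multiplicity of $\lambda$ in $a_p$. Agent $i$ then has exactly $g_i(\lambda,e)$ channels with $d_\lambda\ge e$. Set
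$$\rho_\lambda=\max\Big\{\sum\nolimits_{p\in I}d_\lambda(p): I\subseteq\mathcal L\text{ matchable}\Big\}.$$

**Theorem 1.** Under Assumption 1, $\deg\phi<n$ and $\phi$ divides every $\chi_K$. Consequently,
$$\alpha^*\ \ge\ \Lambda:=\max\Big\{\alpha(\phi),\ \frac{\tau}{n-\deg\phi}\Big\}.\tag{4}$$

*Proof.* We first show that
$$\kappa(\lambda)=\sum\nolimits_{p\in\mathcal L}d_\lambda(p)-\rho_\lambda .\tag{5}$$
The $e$-th maximum in (3) equals the maximum of $|S|-|\mathcal N(S)|$ over independent sets $S$ of channels with $d_\lambda\ge e$. For such a set, map $S\setminus\mathcal L$ into $\mathcal N(S)\setminus\mathcal H$ as follows.

- On $\mathcal R$ use a perfect matching, and on $\mathcal H$ use $f$.
- On a component $Q$ with $|Q|>1$, use a perfect matching of $Q-q$ for some $q\notin S$. If $f(h)\in Q$ for some $h\in S$, take $q=f(h)$.

This map is injective, and $\mathcal N(S\cap\mathcal L)\subseteq\mathcal H$. So replacing $S$ by $S\cap\mathcal L$ does not decrease $|S|-|\mathcal N(S)|$. Now order $\mathcal L$ by decreasing $d_\lambda$, apply Lemma 2 and sum over $e$. This gives (5). Since $\mathcal L$ omits at least one agent, $\deg\phi<n$.

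Take right coprime polynomial fractions $(sI-A_i)^{-1}B_i=\mathsf N_i\mathsf D_i^{-1}$. The matrix $\mathsf D_i$ has the same nonconstant invariant factors as $sI-A_i$ [17, Chapter 6]. With $\mathsf D$ and $\mathsf N$ block diagonal, $\chi_K$ is a constant multiple of $\det(\mathsf D-K\mathsf N)$.

Bring each $\mathsf D_i$ to Smith form by unimodular operations. For a fixed $\lambda$, the rows and columns of the transformed matrix can be labeled by channels so that entry $(p,p)$ vanishes to order $d_\lambda(p)$. An off-diagonal entry $(p,q)$ is zero unless $pq$ is an edge of $\Gamma$.

In a nonzero term of the determinant expansion, the vertices of $\mathcal L$ moved by the permutation form a matchable set. By (5), the term vanishes to order at least $\kappa(\lambda)$. Hence $\phi\mid\chi_K$.

Finally, $\operatorname{tr}BK=0$, so the roots of $\chi_K/\phi$ sum to $\tau$. This gives (4). ∎

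### 3.2 Distribution of damping on a tree

Let $X$ be a tree with matching number $\nu\ge1$, and let $Z$ be any real square matrix indexed by its vertices. Consider real matrices $\Sigma$ with $\Sigma_{pq}=0$ unless $pq$ is an edge. With $w_{pq}=-\Sigma_{pq}\Sigma_{qp}$,
$$\det(sI-\Sigma)=\sum_{\text{matchings }M}s^{|X|-2|M|}\prod_{e\in M}w_e .\tag{6}$$
The spectrum is therefore symmetric about the imaginary axis. Also $\operatorname{rank}\Sigma\le2\nu$, because $\nu$ vertices cover all edges by König's theorem.

Call $\Sigma$ *regular* if it has $2\nu$ simple eigenvalues $\pm\mathrm i\mu_1,\dots,\pm\mathrm i\mu_\nu$ with $\mu_j>0$. Zero is then semisimple if it is an eigenvalue. Let $P_j$ and $P_0$ be the spectral projectors of $\mathrm i\mu_j$ and of $0$. Define
$$r_j=\operatorname{Re}\operatorname{tr}(P_jZ),\qquad\text{so that}\qquad \sum\nolimits_{j=1}^\nu r_j=\tfrac12\operatorname{tr}\big((I-P_0)Z\big).$$
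By the symmetry of the spectrum, regular matrices form an open set, on which these data vary continuously. The $r_j$ will be the real parts of the fast closed-loop modes.

**Definition 3.** For a real matrix $P$, put $\theta=\frac12\operatorname{tr}((I-P)Z)$. The pair $(X,P)$ is *flexible* if every vector of $\mathbb R^\nu$ with sum $\theta$ is the limit of $(r_1,\dots,r_\nu)$, suitably numbered, along a sequence of regular matrices with $P_0\to P$. For a subtree, the corresponding principal submatrix of $Z$ is used.

**Theorem 2.** Let a tree $T$ be partitioned into subtrees $X_l$ with $\nu(T)=\sum\nu(X_l)$. Suppose that each $(X_l,P^{(l)})$ is flexible, with sum $\theta_l$, and put $P=\bigoplus P^{(l)}$. Then $(T,P)$ is flexible, except possibly when all $\nu(X_l)=1$ and all $\theta_l$ are equal. In every case, there are regular matrices on $T$ for which $P_0\to P$ and all $r_j$ tend to a common limit.

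*Proof.* In the exceptional case, take direct sums of regular matrices, scaled to have different frequencies.

Otherwise some two adjacent subtrees are not exceptional as a pair. Their union has matching number at least two, so the other subtrees can be added one at a time without meeting the exception. It therefore suffices to treat two flexible pairs $(X,P)$ and $(X',P')$ joined by an edge $pp'$.

*Step 1: choice of the two parts.* Let the target be $(t_1,\dots,t_\nu,t'_1,\dots,t'_{\nu'})$, and put
$$y=\theta-\sum\nolimits_{j\ge2}t_j,\qquad y'=\theta'-\sum\nolimits_{j\ge2}t'_j .$$
Then $y+y'=t_1+t'_1$. Approximable targets form a closed set, and targets with $y\ne y'$ are dense, so assume $y\ne y'$. Choose regular $\Sigma$ and $\Sigma'$ whose data are as close as desired to $(y,t_2,\dots,t_\nu;P)$ and $(y',t'_2,\dots,t'_{\nu'};P')$. In particular, $r_1\ne r'_1$.

*Step 2: general position.* After an arbitrarily small perturbation,
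$$c:=(P_1)_{pp}(P'_1)_{p'p'}\in\mathbb R\setminus\{0\},\qquad \mu_j/\mu_1\ne\mu'_l/\mu'_1\quad(j,l\ge2).\tag{7}$$

For the first claim, note that $q=s^{2\nu-|X|}\det(sI-\Sigma)$ is irreducible in $\mathbb R[s,w]$. Indeed, in a factorization each $w_e$ occurs in exactly one factor. Adjacent edges occur in the same factor, since no monomial of (6) contains both. As $X$ is connected, the other factor depends only on $s$. It divides the coefficient of a maximum matching, which is $1$.

The characteristic polynomial $q_p$ of $\Sigma$ with row and column $p$ deleted does not involve the edges at $p$. So $q\nmid q_p$, and their resultant in $s$ is a nonzero polynomial in $w$. Off its zero set,
$$(P_1)_{pp}=\frac{q_p(s)}{\frac{d}{ds}\det(sI-\Sigma)}\bigg|_{s=\mathrm i\mu_1}\ne0 .$$
This number is real, because numerator and denominator have the same parity. The same argument applies to $X'$.

For the second claim, take the product of $\mu_j^2\mu_{l'}'^2-\mu_{j'}^2\mu_l'^2$ over all $j\ne j'$ and $l\ne l'$. By symmetry it is a polynomial in the edge weights. It is nonzero for generic positive weights supported on maximum matchings. This proves (7).

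*Step 3: resonance.* Rescale $\Sigma$ and $\Sigma'$ so that $\mu_1=\mu'_1=1$. The projectors do not change. By (7), the only multiple nonzero eigenvalues of $\Sigma\oplus\Sigma'$ are $\pm\mathrm i$. For real $\delta,\xi,\zeta$, put
$$\Sigma_\varepsilon=\Sigma\oplus\Sigma'+\varepsilon\Delta,\qquad \Delta=(\delta\Sigma)\oplus(-\delta\Sigma')+\xi e_pe_{p'}^T+\zeta e_{p'}e_p^T .$$
Write $P_1=vu^T$ and $P'_1=v'u'^T$. In the basis $v,v'$, the matrix $R$ of Lemma 3 at the eigenvalue $\mathrm i$ is
$$R=\begin{bmatrix}\mathrm i\delta&\xi u_pv'_{p'}\\ \zeta u'_{p'}v_p&-\mathrm i\delta\end{bmatrix},\qquad R^2=-(\delta^2-c\,\xi\zeta)I .$$

Restrict the parameters to the hyperboloid $\delta^2-c\,\xi\zeta=1$. Then $R$ has eigenvalues $\pm\mathrm i$, with projectors $(I\mp\mathrm iR)/2$. The double eigenvalue splits into $\mathrm i(1\pm\varepsilon)+o(\varepsilon)$. Each of these must be its own reflection in the imaginary axis, as must the other nonzero eigenvalues. Hence $\Sigma_\varepsilon$ is regular for small $\varepsilon>0$.

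As $\varepsilon\to0$, the projector at zero tends to $P_0\oplus P'_0$, and the values $r_j,r'_l$ with $j,l\ge2$ are recovered. Let $\hat Z$ be the compression of $Z$ to the span of $v,v'$. By Lemma 3, the two remaining values tend to $\frac12(r_1+r'_1\pm\ell)$, where
$$\ell=\operatorname{Im}\operatorname{tr}(R\hat Z)=(r_1-r'_1)\delta+c_1\xi+c_2\zeta$$
for real constants $c_1,c_2$.

The form $\ell$ takes every real value on the hyperboloid. If $c_1\ne0$, use the line $\delta=1$, $\zeta=0$, and argue symmetrically if $c_2\neq0$. If both vanish, choose $\delta$ freely and solve for $\xi\zeta$. Choosing $\ell=t_1-t'_1$ approximates the target. ∎

### 3.3 The stabilizability criterion

We partition channels into *cells* of two kinds. A *star* has a center and at least one adjacent leaf. A *ring* is an odd cycle $p_0p_1\cdots p_{2k}$ in which the block of $p_{2k}$ has order at least two. A channel is *special* if it lies on a ring or is a leaf of a star with several leaves.

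**Lemma 5.** Under Assumptions 1–3, some set of channels containing all principal ones has a partition into cells with the following properties.

1. A special channel is the only selected channel of its block.
2. The matching numbers of the cells add up to $\nu(\Gamma)$.
3. The polynomial $\phi_0=\prod\big(\prod_p a_p/\operatorname{lcm}_p a_p\big)$ divides $\phi$. The outer product is over the stars, and $p$ runs over the leaves of a star.

*Proof.* We first assign to each principal channel $p\in\mathcal L$ a neighbor $\pi(p)$ so that
$$\sum\nolimits_{h\in\mathcal H}\ \max\nolimits_{\pi(p)=h}d_\lambda(p)\ge\rho_\lambda\quad\text{for all }\lambda,\tag{8}$$
where an empty maximum is zero. In case (c) of Assumption 2, Hall's theorem lets us take $\pi$ injective.

In cases (a) and (b), the principal channels fall into classes, one for each similarity class of agents or each irreducible polynomial, respectively. Polynomials from different classes are coprime, and those in one class form a divisibility chain. For each class, order $\mathcal L$ so that this class comes first, by decreasing degree. Define $\pi$ injectively on the members of the class in the matchable set of Lemma 2, and arbitrarily on its other members. This gives (8).

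Attach each such $p$ as a leaf to $\pi(p)$. By (5) and (8), property 3 holds for these stars. It is preserved when a leaf is removed or a one-leaf star is created.

While some $h\in\mathcal H$ has no leaf, attach $f(h)$ to it, detaching $f(h)$ from any previous center. Since $f$ is injective, $h$ keeps this single leaf, and the process ends.

Next, suppose a principal channel lies in a star with several leaves while another channel of its block is attached elsewhere. Move the principal channel to the place of the other one, and discard the latter. Repeat until this no longer occurs, and discard the unattached channels of $\mathcal L$.

Cover $\mathcal R$ by a perfect matching, regarded as a family of one-leaf stars. Each component $Q$ with $|Q|>1$ is handled by the first of the following cases that applies.

- *$Q$ contains an attached vertex $f(h)$.* Match the rest of $Q$.
- *Some block in $Q$ has several channels.* Discard a nonprincipal one and match the rest.
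- *Some block in $Q$ has order at least two.* Take its channel as $p_{2k}$ and a neighbor in $Q$ as $p_0$. The even path of Section 2.1 gives a ring. Match the rest.
- *All blocks in $Q$ have order one.* The graph $Q$ contains an odd cycle. This projects to an odd closed walk of $\mathcal G$, which contains an odd cycle. By Assumption 3, there are $x,y\in Q$ with $a_x\ne a_y$. On an even path $p_0\cdots p_{2k}$ from $x$ to $y$ as in Section 2.1, some $p_{2j}$ and $p_{2j+2}$ have different, hence coprime, polynomials. Make them the leaves of a star centered at $p_{2j+1}$, and match the rest.

In each case $Q$ contributes $(|Q|-1)/2$ to the matching number and nothing to $\phi_0$. Property 1 holds by construction, and Lemma 1 gives property 2. ∎

**Theorem 3.** Let Assumptions 1–3 hold. Then $\phi$ is the greatest common divisor of all $\chi_K$. For every $\varepsilon>0$, there is a protocol (2) for which all roots of $\chi_K/\phi$ have real parts within $\varepsilon$ of $\tau/(n-\deg\phi)$. Hence
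$$\alpha^*=\max\Big\{\alpha(\phi),\ \frac{\tau}{n-\deg\phi}\Big\},\tag{9}$$
and the network is harmonically stabilizable if and only if $\phi$ is Hurwitz and $\tau<0$.

*Proof.* Work in the split network and set the unselected inputs to zero. We keep the letters $A$ and $B$ for the resulting matrices. The selected channels induce a connected graph, since every agent has one. Choose a spanning tree $T$ containing all stars and the path $p_0\cdots p_{2k}$ of each ring. By property 2, its matching number $\nu$ is the sum of those of the cells. Fix $\eta\in\mathbb R$.

*Step 1: outputs and flexibility.* We give each channel an output, depending only on the state of its block, so that the output matrix $C$ satisfies $CB=I$. We then use $Z=CAB$ in Definition 3.

For a block without special channels, choose coordinates with $G=[I\ \ 0]^T$ and partition $F$ accordingly. The pair $(F_{22},F_{21})$ is controllable. Take the outputs $[I\ \ E]$, where $F_{22}-F_{21}E$ has all its eigenvalues at $\eta$.

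For a special channel $p$ with column $b$, the relation $c(sI-F)^{-1}b=h/a_p$ identifies rows $c$ with polynomials $h$ of degree less than $\deg a_p$. The number $cb$ is the coefficient of $s^{\deg a_p-1}$ in $h$. So we must choose a monic $h_p$ of degree $\deg a_p-1$. Then $Z_{pp}$ is the sum of the roots of $a_p$ minus that of $h_p$.

*Stars.* Suppose a star with center $o$ has several leaves, and let $L=\operatorname{lcm}a_p$ over them. By partial fractions, $(s-\eta)^{\deg L-1}/L$ is a sum of strictly proper fractions with denominators $a_p$. After slightly perturbing the numerators and normalizing, we obtain
$$\sum\nolimits_p\beta_p\frac{h_p}{a_p}=\frac{\psi}{L},\qquad\sum\nolimits_p\beta_p=1,$$
where $\psi$ is monic and its roots are as close to $\eta$ as desired. For a single leaf put $\beta_p=1$.

Let $\mathbf 1$ be the indicator vector of the leaves. The matrix $\mathbf 1e_o^T-e_o\beta^T$ is regular, and its projector at zero is
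$$P=I-e_oe_o^T-\mathbf 1\beta^T .$$
This is zero for a single leaf. A star has matching number one, so it is flexible with this $P$.

*Rings.* Number the channels $0,\dots,2k$. Put $h_j=(s-\eta)^{\deg a_j-1}$ for $0<j<2k$, and $\tilde h=(s-\eta)^{\deg a_{2k}-2}$. Divide $(s-\eta)^{\deg a_0+1}$ by $a_0$ and perturb the remainder slightly. This gives real numbers $z,\gamma$ and a monic $h_0$ such that
$$\psi=(s-z)a_0-\gamma h_0$$
has all its roots close to $\eta$. Put $h_{2k}=(s-z)\tilde h$.

Add to input $0$ the signal $\gamma\tilde c\,x$, where $x$ is the state of the block of channel $2k$ and $\tilde c$ corresponds to $\tilde h$. This uses the closing edge of the ring. Let $K_0$ collect these gains and put $\hat A=A+BK_0$. By the degree of $\tilde h$ we have $K_0B=0$, so $C\hat AB=Z$.

On a ring, $Z$ is diagonal. If $k\ge2$, change $z$ slightly so that $Z_{2k-1,2k-1}+Z_{2k,2k}\ne Z_{11}+Z_{22}$. Theorem 2, applied to consecutive pairs, shows that the path $1,\dots,2k$ is flexible with projector $0$. Its regular matrices may be taken with all edge entries nonzero.

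Extend such a matrix by $\Sigma_{10}=1$ and $\Sigma_{01}=0$. The result is regular and has the same $r_j$. Its kernel vector vanishes exactly at the odd positions. A diagonal similarity, which commutes with $Z$, turns this vector into $v=(1,0,1,\dots,0,1)^T$. Hence the path $0,\dots,2k$ is flexible with $P=ve_0^T$.

*Step 2: the slow modes.* Now let $P$ be the direct sum of the projectors of all cells. Factor $I-P=UV$ with $VU=I$, and put $\Pi=I-BUVC$. By the Schur complement formula, the restriction of $\Pi\hat A$ to $\operatorname{im}\Pi$ has characteristic polynomial
$$\chi_{\rm s}(s)=\det(sI-\hat A)\,\det\big(VC(sI-\hat A)^{-1}BU\big).$$
By property 1, this splits into factors of three kinds.

- On a block without special channels, $P$ vanishes. The factor is the characteristic polynomial of $F_{22}-F_{21}E$.
- On the leaves of a star with several leaves, $U=\mathbf 1$ and $V=\beta^T$. The factor is $\psi\prod a_p/L$.
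- On a ring, $U=[e_1\cdots e_{2k}]$ and $V$ has rows $e_j^T-v_je_0^T$. The transfer matrix is
$$\operatorname{diag}\Big(\frac{h_j}{a_j}\Big)+\frac{\gamma h_0\tilde h}{a_0a_{2k}}\,e_0e_{2k}^T .$$
After multiplication by $V$ and $U$ it is triangular, and the factor is $h_1\cdots h_{2k-1}\tilde h\psi$.

Thus $\chi_{\rm s}$ has degree $n-2\nu$ and equals $\phi_0$ times a polynomial whose roots are all close to $\eta$.

*Step 3: the fast modes.* By Theorem 2, choose a regular $\Sigma$ on $T$ with $P_0$ close to $P$ and with the $r_j$ close to one another. The gain
$$K=K_0+\omega\Sigma C$$
has the form (2), and the closed-loop matrix is $\omega(B\Sigma C+\omega^{-1}\hat A)$.

Since $CB=I$, the matrix $B\Sigma C$ is similar to $\Sigma\oplus0$. Its projector at $\mathrm i\mu_j$ is $BP_jC$, and its projector at zero is $I-B(I-P_0)C$. Let $\omega\to\infty$ and apply Lemma 3. There are $2\nu$ eigenvalues, namely
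$$\mathrm i\omega\mu_j+\operatorname{tr}(P_jZ)+o(1)$$
and their conjugates, whose real parts tend to the $r_j$. The other eigenvalues have limits close to the roots of $\chi_{\rm s}$, because $P_0$ is close to $P$.

*Step 4: conclusion.* Let all tolerances tend to zero, and return to the original network through Lemma 4. For each $\eta$ we obtain a sequence of protocols along which:

- $\deg\phi_0$ eigenvalues tend to the roots of $\phi_0$;
- $n-2\nu-\deg\phi_0$ eigenvalues tend to $\eta$;
- $2\nu$ eigenvalues tend to infinity, and the differences of their real parts tend to zero.

Let $\phi^*$ be the greatest common divisor of all $\chi_K$. Taking $\eta$ not a root of $\phi^*$ shows that $\phi^*\mid\phi_0$. Lemma 5 and Theorem 1 give $\phi_0\mid\phi\mid\phi^*$, so the three polynomials coincide.

Now take $\eta=\tau/(n-\deg\phi)$. Since the trace is fixed, the real parts in the third group also tend to $\eta$. Together with (4), this proves (9). ∎

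**Corollary 1** (generic agents). Let Assumption 1 hold, and let each eigenvalue of $\operatorname{diag}(A_1,\dots,A_N)$ have only one Jordan block. Then $\alpha^*=\frac1n\sum_i\operatorname{tr}A_i$. The network is harmonically stabilizable if and only if $\sum_i\operatorname{tr}A_i<0$.

*Proof.* Assumptions 2(a) and 3 hold. For nonempty $S$, the first sum in (3) is at most one and the second is at least one. So $\phi=1$. ∎

For such agents a path has the same optimal rate as the complete graph. One sufficiently damped agent, placed anywhere, can stabilize all the others.

**Corollary 2** (identical agents). Let Assumption 1 hold and let all $A_i$ equal a matrix $A_0$ of order $n_0$. Then (9) holds. For single-input agents,
$$\alpha^*=\begin{cases}\operatorname{tr}A_0/n_0,&\text{if }|\mathcal N(S)|\ge|S|\text{ for every independent }S,\\ \alpha(\det(sI-A_0)),&\text{otherwise.}\end{cases}$$

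*Proof.* Theorem 3 applies unless $A_0=aI$. In that case $K=0$ attains $\Lambda=a$. For single inputs, (3) gives $\phi=\det(sI-A_0)^{d}$ with $d=\max_S(|S|-|\mathcal N(S)|)$. ∎

**Corollary 3** (graphs on which the trace always decides). For a connected graph, the following are equivalent.

1. Every family of controllable single-input agents of orders at least two with $\sum\operatorname{tr}A_i<0$ is harmonically stabilizable.
2. $|\mathcal N(S)|\ge|S|$ for every independent set $S$.

*Proof.* If 2 holds, then Assumptions 2(c) and 3 hold and $\phi=1$. If 2 fails, apply Corollary 2 to an unstable $A_0$ with negative trace. ∎

**Remark 1.** By (5), $\kappa$ is obtained from the Jordan structures by matching computations. No enumeration of independent sets is needed.

**Remark 2.** Two-way links are essential. On a directed 3-cycle of first-order agents with poles $1,2,-4$, the trace is negative and no mode is fixed. Yet $\chi_K=s^3+s^2-10s+\text{const}$ is never Hurwitz.

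**Remark 3.** Assumptions 2 and 3 are used only to construct the partition in Lemma 5. We do not know whether (9) holds without them. The construction uses large gains, and we claim neither a bound on them nor that $\alpha^*$ is always attained.

### 3.4 Event-triggered implementation

Let agent $j$ broadcast its state at $t_0^j=0$ and at the instants
$$t^j_{k+1}=\inf\big\{t>t^j_k:\ \|x_j(t^j_k)-x_j(t)\|\ge\beta e^{-\sigma t}\big\},\tag{10}$$
and replace $x_j$ in (2) by its last broadcast value $\hat x_j$. This trigger and the following argument are standard [18].

**Theorem 4.** Let Assumptions 1–3 hold, with $\Lambda<0$. For each $\sigma\in(0,-\Lambda)$ there is a gain $K$ such that, for all $\beta>0$ and all initial states, rule (10) gives $x(t)=O(e^{-\sigma t})$. The inter-event times of each agent have a positive lower bound, which depends on $\beta$ and the initial state.

*Proof.* By Theorem 3, choose $K$ with $\alpha(\chi_K)<-\sigma$. With $e=\hat x-x$, we have $\dot x=(A+BK)x+BKe$. Before any accumulation of events, $\|e(t)\|\le\sqrt N\beta e^{-\sigma t}$. Variation of constants gives $\|x(t)\|\le Me^{-\sigma t}$ and $\|\dot x(t)\|\le Me^{-\sigma t}$ for some constant $M$.

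An inter-event interval $[t,t+d]$ therefore satisfies $\beta e^{-\sigma(t+d)}\le Mde^{-\sigma t}$, that is, $de^{\sigma d}\ge\beta/M$. So events do not accumulate, and the estimates hold for all time. ∎

## 4 Numerical examples

All computations below are exact.

**Example 1.** Take the agent
$$A_0=\begin{bmatrix}1&1\\2&-3\end{bmatrix},\qquad B_0=\begin{bmatrix}-1\\0\end{bmatrix},$$
whose trajectories diverge in the leader-follower simulation of [1]. Its eigenvalues are $-1\pm\sqrt6$. For two such agents, let $c=[-1\ \ 1]$, $u_1=4cx_2$ and $u_2=-6cx_1$. Then
$$\chi_K=\big((s+1)^2-6\big)^2+24(s+1)^2=\big((s+1)^2+6\big)^2 .$$
By Corollary 2, $\alpha^*=-1$ on every cycle and on every path with an even number of agents. A path with an odd number of agents cannot be stabilized.

**Example 2.** Consider a path of first-order agents with poles $1,1,1,-7$ and $B_i=1$. No division into separately stabilized groups works, because every group without agent 4 has positive trace. Theorem 3 gives $\alpha^*=-1$. This value is attained by
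$$K_{12}=K_{23}=K_{34}=1,\qquad K_{21}=-\tfrac45,\quad K_{32}=-\tfrac{16}5,\quad K_{43}=-20,$$
for which $\chi_K=(s+1)^4$.

**Example 3.** Consider a path of first-order agents with poles $-2,3,-2$. The total trace is negative and the only fixed mode, $-2$, is stable. Nevertheless $\tau=1$ and $\alpha^*=\frac12$, because the damping of a fixed mode cannot be passed to the other modes. Joining the two end agents gives $\phi=1$ and $\alpha^*=-\frac13$.

## 5 Conclusion

For controllable agents on a connected undirected graph, fixed modes and the trace give an explicit bound on the decay rate achievable by harmonic control. The bound is exact for generic agents and for identical agents. Under Assumption 3, it is also exact in each case of Assumption 2, including arbitrary fully actuated agents. Three questions remain open: whether Assumptions 2 and 3 can be removed, how small the gains can be made, and what the criterion is on general directed graphs.
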